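# Convex covers of chance-constrained sets: two pieces are worst-case optimal from dimension four on

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based guarantees allow non-convex costs to be optimized under chance constraints. The scenario approach of Grammatico, Zhang, Margellos, Goulart and Lygeros obtains them from one geometric fact: if the uncertain constraint is convex in $n$ decision variables, the convex hull of the points with violation probability at most $\epsilon$ has violation probability at most $(n+1)\epsilon$. We determine how far this bound improves when the hull is replaced by a union of $L$ convex sets, chosen with full knowledge of the problem. For $n\ge4$ and every $L\ge2$, the worst-case violation probability is exactly $\min\{1,n\epsilon\}$. For $n\ge4$ and $\epsilon<1/n$, we even construct a single constraint for which no finite union achieves less than $n\epsilon$. In the plane, by contrast, any level $\epsilon+\eta$ is achieved with a number of sets that depends only on $\eta$. For $n=3$ we prove the upper bound $3\epsilon$ with two sets and leave the exact value open. We derive consequences for mixed-integer models, sampling and discarding, and Model Predictive Control.

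## I. Introduction

A controller designed under uncertainty is often allowed to violate its specifications with a small probability $\epsilon$. The resulting Chance Constrained Program (CCP) usually has a non-convex feasible set $\mathcal X_\epsilon$, even if each realization of the constraint is convex. Two standard remedies are safe convex approximation [2] and the scenario approach [3], [4], which certifies the optimizer of a convex program with sampled constraints.

When the cost is non-convex, a guarantee for the optimizer alone is of little use, since a solver may return a different point. Grammatico, Zhang, Margellos, Goulart and Lygeros [1] therefore certify the convex hull of several scenario solutions. Their starting point is the inclusion $\operatorname{conv}(\mathcal X_\epsilon)\subseteq\mathcal X_{(n+1)\epsilon}$. It needs no assumption on the distribution or on the Vapnik–Chervonenkis (VC) dimension, and its factor $n+1$ reappears in their sample bounds. Later set-based certificates use the support samples of the feasible region [5] or scale a set of prescribed shape [6].

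One would expect to lose much less with several convex sets, because a union can follow the shape of $\mathcal X_\epsilon$. Unions are also statistically cheap: in the mixed-integer results of [1] and [7], the number $L$ of pieces enters the sample size only through $\ln L$. Exact representations of non-convex sets by convex pieces have been studied in geometry [8] and in mixed-integer programming [9]. To our knowledge, the trade-off between the number of pieces and the violation probability has not been determined.

This paper determines that trade-off for $n\ge4$. All results concern constraints that are convex in the decision variable, and our contributions are as follows.

- For $n\ge3$, two convex sets always suffice to lower the factor from $n+1$ to $n$.
- For $n\ge4$ and $\epsilon<1/n$, there is a constraint for which no finite number of convex sets lowers it further. For each fixed $L$, finitely many polytopic scenarios suffice.
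- For $n=2$, the loss can be made smaller than any $\eta>0$, with a number of sets independent of the constraint and of the distribution.
- For $n\ge4$, the factor $n+1$ in the sampling-and-discarding bound of [1] cannot be replaced by any number below $n$, even if the optimizers are regrouped into $L$ hulls after the data are seen.

Section II states the problem and Section III gives the main results. Section IV compares them with earlier work, Section V treats predictive control, and Section VI concludes. Appendix A contains the construction for the lower bound, and Appendix B the remaining proofs.

### Notation

We write $\mathbb Z[a,b]:=\{a,\dots,b\}$. The vector of ones is $\mathbf 1$, and $\operatorname{dist}$ is the Euclidean distance. An *$L$-coloring* of a set is a map from it to $\mathbb Z[1,L]$. A subset is *monochromatic* if the map is constant on it.

## II. Technical background and problem statement

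Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space, and consider

$$\mathrm{CCP}(\epsilon):\qquad \min_{x\in\mathcal X}J(x)\quad\text{subject to}\quad \mathbb P\{\delta\mid g(x,\delta)>0\}\le\epsilon .$$

The cost $J$ is arbitrary. For the constraint we keep the setting of [1].

**Standing Assumption.** The set $\mathcal X\subset\mathbb R^n$ is compact and convex. The function $g:\mathbb R^n\times\Delta\to\mathbb R$ is convex, hence continuous, in $x$ and measurable in $\delta$.

We call $(\mathcal X,g,\mathbb P)$ an *instance*. For $x\in\mathbb R^n$ and $S\subseteq\mathcal X$, define

$$A(x):=\{\delta\mid g(x,\delta)>0\},\qquad V(x):=\mathbb P(A(x)),\qquad V(S):=\sup_{x\in S}V(x),$$

with $V(\varnothing):=0$. The feasible set of $\mathrm{CCP}(\epsilon)$ is $\mathcal X_\epsilon:=\{x\in\mathcal X\mid V(x)\le\epsilon\}$.

**Definition 1 (Worst-case violation of a convex cover).** For $\epsilon\in(0,1)$ and $L\ge1$, let

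$$R_n(\epsilon,L):=\sup_{(\mathcal X,g,\mathbb P)}\ \inf\Big\{V\big(\textstyle\bigcup_{j=1}^L C_j\big)\ \Big|\ C_1,\dots,C_L\subseteq\mathcal X\text{ convex},\ \mathcal X_\epsilon\subseteq\bigcup_{j=1}^LC_j\Big\},$$

where the supremum runs over all instances in dimension $n$.

Our problem is to compute $R_n(\epsilon,L)$. The sets $C_j$ may depend on the instance in any way, so a lower bound on $R_n$ applies to every method of constructing them.

### A. Known results

Convexity of $g$ gives

$$y\in\operatorname{conv}\{x_1,\dots,x_k\}\quad\Longrightarrow\quad A(y)\subseteq A(x_1)\cup\dots\cup A(x_k).\tag{1}$$

Together with Carathéodory's theorem, this yields [1, Theorem 1]:

$$V(\operatorname{conv}S)\le(n+1)V(S).\tag{2}$$

Hence $R_n(\epsilon,L)\le(n+1)\epsilon$ for all $L$. We also use the following result.

**Fact 1 (Alon, Frankl and Lovász [10]).** Let $n\ge2$, $s,L\ge1$ and $m\ge ns+(L-1)(n-1)$. Every $L$-coloring of the $s$-element subsets of $\mathbb Z[1,m]$ gives the same color to some $n$ pairwise disjoint subsets.

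## III. Convex covers: guarantees for a union of sets

### A. Main results

We first show that a second convex set improves (2).

**Theorem 1.** Let $n\ge3$. In every instance, each $S\subseteq\mathcal X$ with $V(S)\le\epsilon$ is contained in the union of two compact convex sets $C_1,C_2\subseteq\mathcal X$ with $V(C_1\cup C_2)\le n\epsilon$.

The proof selects a simplex on which all $n+1$ vertices are as indispensable in (1) as possible. This simplex divides $\mathbb R^n$ into $n+1$ cones, and the points of each cone share a violation event. Sorting the cones into two groups forces enough overlap among these events to save one $\epsilon$.

Our main result is that further splitting gains nothing in the worst case.

**Theorem 2.** Let $n\ge4$ and $\epsilon\in(0,1/n)$.

1. For every $L\ge1$ there is an instance with finite $\Delta$, in which $\mathcal X$ and all sets $\{x\mid g(x,\delta)\le0\}$ are polytopes, with the following property. Every vertex of $\mathcal X$ has violation probability $\epsilon$, and every union of $L$ convex sets containing the vertices contains a point $y$ with $V(y)\ge n\epsilon$.
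2. There is an instance, with $\delta$ uniform on $[0,1]$, in which every finite union of convex sets containing $\mathcal X_\epsilon$ contains a point $y$ with $V(y)\ge n\epsilon$.

**Corollary 1.** For all $n\ge4$ and $\epsilon\in(0,1)$,

$$R_n(\epsilon,L)=\begin{cases}\min\{1,(n+1)\epsilon\}&\text{if }L=1,\\[2pt] \min\{1,n\epsilon\}&\text{if }L\ge2.\end{cases}$$

Some restriction on the dimension is necessary.

**Theorem 3.** Let $n=2$. There is an absolute constant $c_0$ such that, for all $\epsilon,\eta\in(0,1)$ and every instance, $\mathcal X_\epsilon$ is covered by at most $(2/\eta)^{c_0/\eta}$ compact convex subsets of $\mathcal X$ on which $V\le\epsilon+\eta$.

### B. On mixed-integer convex approximations

Call a set *representable with $b$ binary variables* if it has the form

$$\{x\mid (x,w,z)\in C\ \text{for some } w\in\mathbb R^q,\ z\in\{0,1\}^b\},$$

with $C$ convex and $q$ arbitrary.

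**Corollary 2.** Let $n\ge4$ and $\epsilon\in(0,1)$. In every instance, some set $Y$ representable with one binary variable satisfies $\mathcal X_{\epsilon/n}\subseteq Y\subseteq\mathcal X_\epsilon$. For each $\lambda\in[1,n)$, there is an instance in which no set $Y$ representable with finitely many binary variables satisfies $\mathcal X_{\epsilon/\lambda}\subseteq Y\subseteq\mathcal X_\epsilon$.

*Remark 1.* The upper bounds are existence statements, and the sets depend on $\mathbb P$. They apply in particular to an empirical distribution. For example, if $n\ge3$ and each of $M$ designs violates at most $r$ samples, the designs can be split into two groups so that every point in the hull of either group violates at most $nr$ samples.

## IV. Discussion and comparisons

### A. Sampling and discarding

In [1, Section IV-A], each of $M$ programs with linear cost discards its own $r$ out of $N$ samples. The probability that the hull of the $M$ optimizers has violation probability above $\epsilon$ is bounded there by

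$$M\binom{\zeta+r-1}{r}\,\Phi\Big(\frac\epsilon\lambda,\zeta+r,N\Big),\qquad \Phi(t,d,N):=\sum_{j=0}^{d-1}\binom Nj t^j(1-t)^{N-j},\tag{3}$$

with $\lambda=n+1$. Here $\zeta\le n$ bounds Helly's dimension of the programs.

**Corollary 3.** Let $n\ge4$, $L\ge1$, $\epsilon\in(0,1)$ and $\lambda\in[1,n)$. There are an instance, $M$ linear costs and $\rho>0$ such that the following holds when each program optimally discards $r=\lfloor\rho N\rfloor$ samples. As $N\to\infty$, the quantity (3) tends to zero. Yet, with probability tending to one, every union of $L$ convex sets containing the $M$ optimizers contains a point with $V>\epsilon$.

### B. Comparison with statistical learning theory

Many pieces do help if their number may depend on the regularity of the instance. Let $d(x,x'):=\mathbb P(A(x)\triangle A(x'))$. If all points of $S$ are within $d$-distance $\eta/(n+1)$ of some $x_0\in\mathcal X_\epsilon$, then (1) and Carathéodory's theorem give $V(\operatorname{conv}S)\le\epsilon+\eta$.

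If the events $A(x)$ have finite VC dimension $\xi$, Haussler's packing bound [11] therefore gives a cover at level $\epsilon+\eta$ whose size depends only on $n$, $\xi$ and $\eta$. Theorem 2 concerns the setting that motivates [1], in which no bound on $\xi$ is available.

Continuity of $V$ alone does not rescue a fixed $L$. In Theorem 2(1) we have $g(x,\delta)=\operatorname{dist}(x,K_\delta)$ for polytopes $K_\delta$. Subtracting an independent uniform variable on $[0,\sigma]$ gives the Lipschitz function $V(x)=\mathbb E\min\{1,\operatorname{dist}(x,K_\delta)/\sigma\}$. For small $\sigma$, its values at the finitely many points used in the proof are unchanged.

### C. Comparison with colorings of polytopes

A convex cover colors the vertices of a polytope, and it contains every monochromatic facet. Lee and Nevo [12] asked how many colors are needed to avoid monochromatic facets. Dobbins and Lee [13] showed that no bounded number suffices in any dimension $n\ge5$. Theirs is the closest earlier result to our construction.

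If the uncertainty deletes each vertex independently with probability $\epsilon$, a monochromatic simplex facet gives only $1-(1-\epsilon)^n$. To reach $n\epsilon$, we need a monochromatic facet whose vertices are deleted on pairwise disjoint events. Lemma 2 provides this by attaching labels to the vertices.

Two ingredients of the construction are borrowed. Revealing random digits level by level, until a union bound succeeds, is the method of Chen, Pach, Szegedy and Tardos [14] for axis-parallel rectangles. Turning orders into faces by exponentiation is the construction behind Scarf complexes [15]. Felsner [16] relates empty rectangles to these complexes.

## V. Model Predictive Control of control-affine systems

Consider $x^+=f(x,v)+G(x,v)u$, with $f$ and $G$ measurable in the disturbance $v$. Let $u$ lie in a compact convex set $\mathbb U\subset\mathbb R^m$, and let the state constraint set $\mathbb X$ be nonempty, compact and convex. As in [1, Section V], fix the current state and let $\mathbb U_\epsilon$ be the set of inputs in $\mathbb U$ with $\mathbb P\{x^+\notin\mathbb X\}\le\epsilon$.

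The function $u\mapsto\operatorname{dist}(x^+,\mathbb X)$ is convex. So Theorem 1 applies to $\mathbb U_\epsilon$ when $m\ge3$, and Theorem 3 applies when $m=2$, whatever the state dimension. The lower bound already occurs for linear dynamics.

**Corollary 4.** Let $m\ge4$, $L\ge1$ and $\epsilon\in(0,1/m)$. For the system $x^+=(u,v)\in\mathbb R^{m+2}$, there are polytopes $\mathbb U,\mathbb X$ and a finitely supported disturbance $v\in\mathbb R^2$ with the following property. Every union of $L$ convex sets containing $\mathbb U_\epsilon$ contains an input with $\mathbb P\{x^+\notin\mathbb X\}\ge m\epsilon$.

## VI. Conclusion

For convex uncertain constraints in dimension $n\ge4$, we have found the exact worst-case violation probability of a cover of the feasible set by $L$ convex sets. The second set improves the bound of [1] from $(n+1)\epsilon$ to $n\epsilon$, and further sets bring no improvement. In the plane, boundedly many sets make the loss arbitrarily small.

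We have not settled dimension three. Theorem 1 gives $R_3(\epsilon,L)\le3\epsilon$ for $L\ge2$, and we do not know whether $R_3(\epsilon,L)\to\epsilon$ as $L\to\infty$.

## Appendix A. An example that no finite union improves

Throughout this appendix $n\ge4$. Let $I$ be an index set with functions $r_1,\dots,r_n:I\to\mathbb Z$, called *ranks*. An $n$-element set $F\subseteq I$ is *extremal* if it can be listed as $i_1,\dots,i_n$ so that:

- **(E1)** $r_l(i_l)>r_l(i)$ for all $l$ and all $i\in F\setminus\{i_l\}$;
- **(E2)** for each $i\in I\setminus F$, there is an $l$ with $r_l(i)>r_l(i_l)$.

Put $T:=3n$ and $v_i:=(T^{r_1(i)},\dots,T^{r_n(i)})\in\mathbb R^n$.

**Lemma 1.** If $F$ is extremal, the vectors $v_i$, $i\in F$, are linearly independent. Moreover, some vector $c$ with positive entries satisfies $c^\top v_i=1$ for $i\in F$ and $c^\top v_i\ge2$ for $i\notin F$.

*Proof.* Let $\Gamma$ be the matrix with entries $\Gamma_{jl}:=T^{r_l(i_j)-r_l(i_l)}$. By (E1), $\Gamma=\mathrm{Id}+E$, where the entries of $E$ lie in $[0,1/T]$. Thus $\|E\|_\infty\le1/3$ and $\Gamma$ is invertible, which proves independence.

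The vector $b:=\Gamma^{-1}\mathbf 1$ satisfies $\|b\|_\infty\le3/2$ and $\|b-\mathbf 1\|_\infty=\|Eb\|_\infty\le1/2$. Set $c_l:=b_lT^{-r_l(i_l)}>0$. Then $c^\top v_i=1$ for $i\in F$. For $i\notin F$, (E2) shows that one of the positive terms of $c^\top v_i$ is at least $T/2\ge2$. ∎

**Lemma 2.** Let $\mathcal H$ be a family of $n$-element subsets of a finite set $U$, such that every $L$-coloring of $U$ makes some member of $\mathcal H$ monochromatic. Then there are an integer $M$, labels $a_1,\dots,a_M\in U$ and ranks on $\mathbb Z[1,M]$, with $r_1(i)=i$ and $r_2(i)=-i$, with the following property. Every $L$-coloring of $\mathbb Z[1,M]$ has a monochromatic extremal set $F$ with $\{a_i\mid i\in F\}\in\mathcal H$.

*Proof.*

*Step 1: ranks from words.* Let $\Sigma:=\{0,*,3,4,\dots,n\}$, an alphabet of $n$ letters. Define a total order $<_l$ on $\Sigma$ for each $l\in\mathbb Z[3,n]$:

- $<_3$ is any order with $4$ smallest, $*$ largest and $3$ second largest;
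- $<_4$ is the reverse of $<_3$;
- for $l\ge5$, $<_l$ is any order with $l$ largest.

In every case, $l$ is the $<_l$-largest letter of $\Sigma\setminus\{*\}$.

Each index $i$ will receive a word $w_i\in\Sigma^k$. For $l\ge3$, let $r_l(i)$ be the position of $w_i$ in the lexicographic order on $\Sigma^k$ induced by $<_l$.

*Step 2: blocks.* For $j\in\mathbb Z[0,k-1]$, group the indices by the first $j$ letters of their words. List each group increasingly and cut it into consecutive *blocks* of $W$ indices, ignoring a shorter remainder. This gives at least $M/W-n^k$ disjoint blocks at level $j$.

Let $D$ be such a block and let $F\subseteq D$ have $n$ elements. Put $i_1:=\max F$ and $i_2:=\min F$, and list the other elements increasingly as $i_3,\dots,i_n$. We say that $D$ *displays* $F$ if letter $j+1$ of $w_i$ equals

$$0\ \text{ for } i\in\{i_1,i_2\},\qquad l\ \text{ for } i=i_l,\ l\ge3,\qquad *\ \text{ for } i\in D\setminus F.$$

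A displayed set is extremal. Indeed, (E1) follows from Step 1. For (E2), take $i\notin F$.

- If $i>i_1$ or $i<i_2$, use $l=1$ or $l=2$.
- If $i_2<i<i_1$ and $i$ lies in the same group as $D$, then $i\in D\setminus F$. Its letter is $*$, so $r_3(i)>r_3(i_3)$.
- If $i$ lies in another group, consider the first position where $w_i$ differs from the common prefix of $D$. There $w_i$ has the larger letter in one of the opposite orders $<_3$, $<_4$. Use the corresponding $l$.

*Step 3: random choice.* Choose $W$ with $|U|(1-1/|U|)^W\le1/2$ and put $q:=n^{-W}$. Then choose $k$ with

$$(1-q)^{k/(4W)}\le\frac1{2L}.\tag{4}$$

Draw all labels and all letters independently and uniformly. Call a block *complete* if every element of $U$ occurs among its labels. Given the words, the blocks of one level are independently complete, each with probability at least $1/2$.

Let $G_j$ be the event that level $j$ has at least $M/(4W)$ complete blocks. As $W$ and $k$ are fixed, Chebyshev's inequality gives $\Pr(G_j)\to1$ as $M\to\infty$.

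*Step 4: a fixed coloring.* Fix an $L$-coloring $\chi$ of $\mathbb Z[1,M]$. In a complete block $D$, take the smallest index carrying each label. The colors of these indices define a coloring of $U$. Hence $D$ contains a $\chi$-monochromatic $n$-element set $F(D)$ whose labels form a member of $\mathcal H$. Select it by a fixed rule that depends only on $\chi$, $D$ and the labels.

Let $E_j$ be the event that $G_j$ holds and no complete block $D$ of level $j$ displays $F(D)$. Condition on all labels and on the first $j$ letters of all words. This determines $E_0,\dots,E_{j-1}$, the event $G_j$, the blocks of level $j$ and the sets $F(D)$. Each complete block then displays $F(D)$ with probability $q$, independently of the others.

The conditional probability of $E_j$ is therefore at most $(1-q)^{M/(4W)}$. By (4),

$$\Pr(E_0\cap\dots\cap E_{k-1})\le(2L)^{-M}.$$

*Step 5: all colorings.* There are $L^M$ colorings. So the conclusion of the lemma fails with probability at most $2^{-M}+\sum_{j<k}(1-\Pr(G_j))$, which is below one for large $M$. ∎

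### Proof of Theorem 2(1)

Since $n\epsilon<1$, we can choose $s$ so large that $m:=ns+(L-1)(n-1)$ satisfies $m\epsilon/s\le1$. Let $U$ consist of the $s$-element subsets of $\mathbb Z[1,m]$, and let $\mathcal H$ consist of the collections of $n$ pairwise disjoint such subsets. By Fact 1, Lemma 2 applies. It gives labels $a_i\in U$ and points $v_1,\dots,v_M$.

Let $\mathcal X:=\operatorname{conv}\{v_1,\dots,v_M\}$. For $e_k:=(T^{-k},T^k,0,\dots,0)$ we have

$$e_k^\top v_i=T^{i-k}+T^{k-i},\tag{5}$$

which is minimal only at $i=k$. So the $v_i$ are distinct and are the vertices of $\mathcal X$.

Let $\Delta:=\mathbb Z[0,m]$. Give each $\delta\ge1$ probability $\epsilon/s$, and give $0$ the remaining mass. Define

$$K_\delta:=\operatorname{conv}\{v_i\mid\delta\notin a_i\},\qquad g(x,\delta):=\operatorname{dist}(x,K_\delta).$$

Each $K_\delta$ is nonempty, because Lemma 2 guarantees that two disjoint labels occur. Since $v_i$ is a vertex, $A(v_i)=a_i$ and $V(v_i)=\epsilon$.

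Suppose that convex sets $C_1,\dots,C_L$ cover the vertices, and color $i$ by the first set containing $v_i$. Lemma 2 gives a monochromatic extremal set $F$ with pairwise disjoint labels. The point $y:=\frac1n\sum_{i\in F}v_i$ then lies in one of the $C_j$.

Let $i\in F$ and $\delta\in a_i$. With $c$ from Lemma 1,

$$K_\delta\cap\{x\mid c^\top x=1\}=\operatorname{conv}\{v_j\mid j\in F\setminus\{i\}\}.$$

The point $y$ lies on the hyperplane, but by linear independence it is not in this set. Hence $A(y)\supseteq\bigcup_{i\in F}a_i$, and $V(y)\ge n\epsilon$. ∎

### Proof of Theorem 2(2)

Carry out the preceding construction for $L=1,2,\dots$, and place the index sets one after another in the positive integers. Keep the labels and the ranks $r_3,\dots,r_n$. Put $r_1(i)=i$ and $r_2(i)=-i$ for the new indices.

A set that is extremal in one copy remains extremal in the whole system. Comparisons within the copy are unchanged, and indices of other copies satisfy (E2) with $l=1$ or $l=2$.

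In a copy with parameter $s$, replace each element $d$ of a label by the interval $[(d-1)\epsilon/s,\,d\epsilon/s)$. Each label becomes a subset $\tilde a_i\subseteq[0,1]$ of measure $\epsilon$, and disjoint labels within a copy stay disjoint.

Let $\delta$ be uniform on $[0,1]$, let $\mathcal X:=\{z\ge0\mid\mathbf 1^\top z\le1\}$, and define

$$z_i:=\frac{v_i}{1+\mathbf 1^\top v_i},\qquad K_\delta:=\overline{\operatorname{conv}}\{z_i\mid\delta\notin\tilde a_i\},\qquad g(z,\delta):=\operatorname{dist}(z,K_\delta).$$

Again $K_\delta\ne\varnothing$. The function $g(z,\cdot)$ is measurable, being the decreasing limit of the step functions obtained from the first $k$ indices as $k\to\infty$. Clearly $V(z_i)\le\epsilon$.

Suppose that $L$ convex sets cover $\mathcal X_\epsilon$. The $L$-th copy then contains an extremal set $F$ with pairwise disjoint labels such that $y:=\frac1n\sum_{i\in F}z_i$ lies in one of the sets. Take $c$ from Lemma 1 and put $\varphi(z):=(c+\mathbf 1)^\top z-1$. Then

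$$\varphi(z_i)=\frac{c^\top v_i-1}{1+\mathbf 1^\top v_i}.$$

This vanishes for $i\in F$. For $i\notin F$ we have $c^\top v_i\ge\max\{2,(\min_lc_l)\mathbf 1^\top v_i\}$, so $\varphi(z_i)\ge\kappa$ for some $\kappa>0$ independent of $i$.

If $i\in F$ and $\delta\in\tilde a_i$, then $K_\delta$ is contained in the compact set

$$\operatorname{conv}\big(\{z_j\mid j\in F\setminus\{i\}\}\cup\{z\in\mathcal X\mid\varphi(z)\ge\kappa\}\big).$$

This set does not contain $y$, since $\varphi(y)=0$ and the $z_j$, $j\in F$, are linearly independent. Thus $V(y)\ge n\epsilon$. ∎

## Appendix B. Proofs

We begin with a compactness argument.

**Lemma 3.** Let $S\subseteq\mathcal X$. Suppose that, for every $\eta>0$, each finite subset of $S$ can be split into $L$ classes whose convex hulls have $V\le t+\eta$. Then $S$ is covered by $L$ compact convex subsets of $\mathcal X$ with $V\le t$.

*Proof.* For a given finite subset and a given $\eta$, the colorings of $S$ that split it as required form a closed subset of the compact space $\mathbb Z[1,L]^S$. These closed sets have the finite intersection property. A coloring in their intersection has $V\le t$ on the convex hull of each class.

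If $x_k\to x$, continuity of $g$ gives $A(x)\subseteq\liminf_kA(x_k)$. So $V$ is lower semicontinuous by Fatou's lemma, and we may take the closures of these hulls. ∎

### Proof of Theorem 1

A *frame* consists of affinely independent points $x_0,\dots,x_n\in S$ and a point $y$ in the interior of their convex hull. Its *private events* and its *weight* are

$$B_i:=A(y)\setminus\bigcup_{j\ne i}A(x_j),\qquad p:=\min_{i}\mathbb P(B_i).$$

By Carathéodory's theorem, a point in the hull of $S'\subseteq S$ either is a convex combination of at most $n$ points of $S'$, or is the interior point of a frame with vertices in $S'$. In the first case, (1) gives $V\le n\epsilon$. We may therefore assume that frames exist.

Let $p^\star$ be the supremum of their weights. Fix $\eta>0$ and a frame $(y;x_0,\dots,x_n)$ of weight $p\ge p^\star-\eta$. Define the cones

$$Q_i:=\Big\{y+\sum_{j\ne i}t_j(y-x_j)\ \Big|\ t_j\ge0\Big\},\qquad i\in\mathbb Z[0,n].$$

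These cover $\mathbb R^n$. Indeed, the vectors $y-x_j$ span $\mathbb R^n$ and satisfy a linear relation with positive coefficients. Adding a suitable multiple of this relation to any representation makes all coefficients nonnegative and one of them zero.

If $z\in Q_i$, then $y=(z+\sum_{j\ne i}t_jx_j)/(1+\sum_{j\ne i}t_j)$. By (1),

$$B_i\subseteq A(z)\qquad\text{for all }z\in Q_i.\tag{6}$$

Assign each point of $S$ to one cone containing it. Since $n\ge3$, the $n+1$ cones can be split into two groups of at most $n-1$ cones. This splits $S$ into two classes.

Let $(y';x_0',\dots,x_n')$ be a frame with all vertices in one class, with private events $B_k'$. Fix $k$. Two of the $n$ points $x_j'$, $j\ne k$, are assigned to the same cone. By (6), their violation events overlap in probability at least $p$. Hence

$$\mathbb P\Big(\bigcup_{j\ne k}A(x_j')\Big)\le n\epsilon-p,\qquad\text{so}\qquad \mathbb P(B_k')\ge V(y')-n\epsilon+p .$$

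This holds for every $k$, and the weight of the new frame is at most $p^\star$. Therefore

$$V(y')\le n\epsilon+p^\star-p\le n\epsilon+\eta .$$

Both classes thus have hulls with $V\le n\epsilon+\eta$, and Lemma 3 completes the proof. ∎

### Proof of Corollary 1

For $L\ge2$, the upper bound is Theorem 1. The lower bound is Theorem 2 if $\epsilon<1/n$. If $\epsilon\ge1/n$, apply Theorem 2 at levels $\epsilon'\uparrow1/n$ and use $\mathcal X_{\epsilon'}\subseteq\mathcal X_\epsilon$.

For $L=1$, the upper bound is (2). For the lower bound, let $\mathcal X$ be an $n$-simplex and let $g(x,\delta)=\operatorname{dist}(x,K_\delta)$. Here $K_\delta$ equals each facet with probability $\min\{\epsilon,1/(n+1)\}$, and equals $\mathcal X$ otherwise. All vertices lie in $\mathcal X_\epsilon$, and the barycenter has $V=\min\{(n+1)\epsilon,1\}$. ∎

### Proof of Theorem 3

We use the following elementary *cutting property* twice. Given finitely many compact intervals with total weight at most one, and $\tau>0$, the line can be partitioned into at most $4/\tau+1$ intervals $I$ such that the given intervals meeting $I$ without containing it have total weight at most $\tau$.

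To see this, note that the endpoints have total weight at most two. So at most $2/\tau$ cut points leave endpoint weight at most $\tau$ in each open gap. The cut points and the gaps form the partition.

**Lemma 4.** Let $\tau\in(0,1)$, and let $\mu$ be a finitely supported measure of mass at most one on continuous convex functions on a compact interval $I$. Put $W(u,w):=\mu\{f\mid f(u)>w\}$. Every finite $S\subset I\times\mathbb R$ on which $W\le t$ can be split into at most $(76/\tau)^{\lceil6/\tau\rceil}$ classes whose hulls have $W\le t+\tau$.

*Proof.* Put $\gamma:=\tau/3$ and $\Lambda:=76/\tau$. We show by induction on $k$ that $\Lambda^k$ classes suffice, for every $t$, when $\mu$ has mass at most $k\gamma/2$. The case $k=0$ is trivial. We may assume $S\ne\varnothing$, so $t\ge0$.

The function $W$ is nonincreasing in $w$. Each point in the hull of a finite set lies on or vertically above a segment between two of its points. So it suffices to separate all *conflicting pairs*, that is, pairs $x,x'\in S$ whose segment contains a point $y$ with $W(y)>t+\tau$. Fix one such *witness* $y$ for each conflicting pair. We may assume that one exists. Then $I$ has positive length and $\mu$ has mass above $\tau$.

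*Step 1: arcs.* Take a box $Q=I\times[-b,b]$ containing $S$, with $b>\max_I|f|$ for every $f$ in the support of $\mu$. Let

$$D:=\operatorname{conv}\{z\in Q\mid W(z)\le\gamma\}.$$

This set is compact, has nonempty interior, and contains the top edge of $Q$. As in (2), $W\le3\gamma=\tau$ on $D$.

Let $h$ be the support function of $D$. For $x\in Q$, let $\Theta(x)$ be the set of unit vectors $\theta$ with $\theta^\top x>h(\theta)$. It is empty if $x\in D$. Otherwise it is an open arc of the open lower half-circle, which we order from left to right.

Witnesses lie outside $D$, and we claim that

$$\Theta(y)\not\subseteq\Theta(x)\qquad\text{for every witness }y\text{ and every }x\in S.\tag{7}$$

Let $\theta,\theta'$ be the endpoints of $\Theta(y)$, the outer normals of the two tangents from $y$ to $D$. The cone generated by $y-D$ is $\{e\mid\theta^\top e\ge0,\ \theta'^\top e\ge0\}$.

If $\Theta(y)\subseteq\Theta(x)$, then $\theta^\top x\ge h(\theta)=\theta^\top y$, and likewise for $\theta'$. So $x-y$ lies in this cone, which means that $y$ lies on a segment from $x$ to a point of $D$. Then $W(y)\le t+\tau$, a contradiction. This proves (7).

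For a conflicting pair with witness $y$, we have $\Theta(y)\subseteq\Theta(x)\cup\Theta(x')$. By (7) and connectedness, $\Theta(x)$ and $\Theta(x')$ intersect.

*Step 2: localization.* Choose an inclusion-minimal set of *marks* $\theta_1<\dots<\theta_m$ meeting the arcs of all witnesses. Each mark lies in a witness arc containing no other mark. By (7), no $\Theta(x)$ with $x\in S$ contains three consecutive marks.

Let $S_0$ consist of the points of $S$ whose arcs contain no mark. It contains no conflicting pair, and we make it one class. For $j\ge1$, let $S_j$ consist of the points whose first mark is $\theta_j$. Their arcs lie strictly between $\theta_{j-1}$ and $\theta_{j+2}$, where a missing mark is read as an end of the half-circle.

Hence no conflict joins $S_j$ to $S_{j'}$ when $j\ge1$ and $j'\ge j+3$. We may use three disjoint sets of colors, according to $j$ modulo $3$.

*Step 3: coloring $S_j$.* If $S_j\ne\varnothing$, write the line $\theta_j^\top z=\min_{x\in S_j}\theta_j^\top x$ as $w=\ell(u)$. The set $S_j$ lies on or below it. For $u\in I$, the point $(u,\ell(u))$ lies in $Q\setminus D$ or below $Q$. In both cases $W(u,\ell(u))>\gamma$.

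Apply the cutting property, with threshold $\gamma/2$, to the intervals $\{u\in I\mid f(u)\le\ell(u)\}$. This divides $I$ into at most $8/\gamma+1$ parts $I'$. For each part, the functions that exceed $\ell$ on all of $I'$ have total mass $\beta>\gamma/2$.

These functions contribute the constant $\beta$ to $W$ on the convex region $\{u\in I',\ w\le\ell(u)\}$. Remove them, and apply the induction hypothesis with $t-\beta$ to the points of $S_j$ in this region. In total we use at most

$$1+3(8/\gamma+1)\Lambda^{k-1}\le\Lambda^k$$

classes. ∎

We now prove the theorem. By Lemma 3, it suffices to treat a finite $S\subseteq\mathcal X_\epsilon$. Replace each set $\{x\mid g(x,\delta)\le0\}$ by the convex hull of its intersection with $S$. This leaves $V$ unchanged on $S$ and does not decrease it elsewhere. We are left with finitely many weighted polygons, possibly degenerate or empty.

Put $\tau:=\eta/5$, and apply the cutting property to the projections of the polygons on the first axis. We obtain at most $4/\tau+1$ vertical strips, which we treat separately. Shrink a strip to the smallest closed one containing its points of $S$.

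Apart from polygons of total weight at most $\tau$, each polygon either misses the strip or is described across the whole strip by $f(u)\le w\le\bar f(u)$. Here $f\le\bar f$ are continuous, $f$ is convex and $\bar f$ is concave. Hence, on the strip,

$$\beta_0+W^-+W^+\le V\le\beta_0+W^-+W^++\tau,\tag{8}$$

where $\beta_0$ is the weight of the missing polygons, $W^-(u,w)$ is the weight of the crossing polygons with $f(u)>w$, and $W^+(u,w)$ is the weight of those with $\bar f(u)<w$.

Group the points of $S$ in the strip by the integers $\lceil W^-/\tau\rceil$ and $\lceil W^+/\tau\rceil$. Within each group, apply Lemma 4 to $W^-$ and, after a reflection, to $W^+$. Take the common refinement of the two splittings.

If $x$ belongs to a resulting class and $y$ to its hull, then $W^\pm(y)\le W^\pm(x)+2\tau$. By (8), $V(y)\le V(x)+5\tau\le\epsilon+\eta$. The number of classes is at most

$$(4/\tau+1)(1/\tau+2)^2(76/\tau)^{2\lceil6/\tau\rceil}\le(2/\eta)^{c_0/\eta}$$

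for an absolute constant $c_0$. ∎

### Proof of Corollary 2

Apply Theorem 1 to $S=\mathcal X_{\epsilon/n}$. The union $C_1\cup C_2$ is represented with one binary variable by $C=\operatorname{conv}\big((C_1\times\{0\})\cup(C_2\times\{1\})\big)$.

Conversely, a set representable with $b$ binary variables is a union of $2^b$ convex sets. Apply Theorem 2(2) at a level $\epsilon_0$ with $\epsilon/n<\epsilon_0<\min\{\epsilon/\lambda,1/n\}$. ∎

### Proof of Corollary 3

Choose $\epsilon/n<\epsilon_0<\rho<\min\{\epsilon/\lambda,1/n\}$. Take the instance of Theorem 2(1) at level $\epsilon_0$, with the costs $e_k^\top x$ from (5).

By the law of large numbers, with probability tending to one each vertex violates at most $r$ samples. Optimal discarding then returns $v_k$ for the $k$-th cost, since $v_k$ is its unique minimizer over $\mathcal X$. So every union of $L$ convex sets containing the optimizers contains a point with $V\ge n\epsilon_0>\epsilon$.

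In (3), the factor $\Phi$ decays exponentially in $N$ because $\rho<\epsilon/\lambda$. The other factors grow at most polynomially. ∎

### Proof of Corollary 4

Take the instance of Theorem 2(1) in dimension $m$. Put $\mathbb U:=\mathcal X$, $v:=(\delta,\delta^2)$ and

$$\mathbb X:=\operatorname{conv}\Big(\bigcup_{\delta\in\Delta}K_\delta\times\{(\delta,\delta^2)\}\Big).$$

The points $(\delta,\delta^2)$ are the vertices of a convex polygon. Hence $(u,\delta,\delta^2)\in\mathbb X$ if and only if $u\in K_\delta$, and $\mathbb P\{x^+\notin\mathbb X\}=V(u)$. ∎

## References

[1] S. Grammatico, X. Zhang, K. Margellos, P. Goulart and J. Lygeros, "A scenario approach for non-convex control design," arXiv:1401.2200, 2014.

[2] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, pp. 969–996, 2006.

[3] G. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, pp. 742–753, 2006.

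[4] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, pp. 1211–1230, 2008.

[5] G. Pantazis, F. Fele and K. Margellos, "On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty," arXiv:2009.02706, 2020.

[6] M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo and F. Dabbene, "Chance constrained sets approximation: a probabilistic scaling approach," arXiv:2101.06052, 2021.

[7] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs," arXiv:1307.0345, 2013.

[8] J. Matoušek and P. Valtr, "On visibility and covering by convex sets," *Israel J. Math.*, vol. 113, pp. 341–379, 1999.

[9] M. Lubin, J. P. Vielma and I. Zadik, "Mixed-integer convex representability," *Math. Oper. Res.*, vol. 47, pp. 720–749, 2022.

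[10] N. Alon, P. Frankl and L. Lovász, "The chromatic number of Kneser hypergraphs," *Trans. Amer. Math. Soc.*, vol. 298, pp. 359–370, 1986.

[11] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[12] S. Lee and E. Nevo, "On colorings of hypergraphs embeddable in $\mathbb R^d$," arXiv:2307.14195, 2023.

[13] M. G. Dobbins and S. Lee, "Polytopes with large transversal ratio," arXiv:2603.16298, 2026.

[14] X. Chen, J. Pach, M. Szegedy and G. Tardos, "Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles," *Random Structures Algorithms*, vol. 34, pp. 11–23, 2009.

[15] D. Bayer, I. Peeva and B. Sturmfels, "Monomial resolutions," *Math. Res. Lett.*, vol. 5, pp. 31–46, 1998.

[16] S. Felsner, "Empty rectangles and graph dimension," preprint, Technische Universität Berlin.
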